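# Separating misspecification from spatial dependence with non-normal innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When regressors vary slowly over space, a misspecified regression function and spatially dependent errors can produce the same second moments. We show that they can nevertheless be separated at the rate available with independent data, provided the innovations of the error process are not normal. We construct a series test with standard normal critical values that needs no knowledge of the innovation law. The spatial parameters may be weakly identified. At a logarithmic cost, the number of weight matrices may be any power of the sample size, and the weights may be a nonsmooth unknown function of distance. The laws for which this is impossible are determined exactly: the normal for models of fixed order, and the normal and gamma for high-dimensional models. For $\beta$-smooth alternatives in $k$ regressors, the test attains the rate $n^{-2\beta/(4\beta+k)}$. Under normality, a single spatial parameter can limit every test to $n^{-\beta/(2\beta+k)}$, up to a logarithm.

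## 1 Introduction

Residuals from a spatial regression often cluster. The cause may be an incorrect functional form, or it may be shocks that spread between neighbours. The difficulty of deciding between these explanations is well known in spatial econometrics (McMillen, 2003) and in nonparametric regression (Opsomer, Wang and Yang, 2001).

Existing specification tests restrict the dependence enough to remove the difficulty. Gupta and Qu (2024) extend the series test of Hong and White (1995) to errors that follow a cross-sectional linear process. With $p$ series terms they detect local alternatives of size $p^{1/4}/n^{1/2}$, that is, a total squared misspecification of order $\sqrt p$. They require $p^3/n\to0$ and $pd_\gamma^2/n\to0$, where $d_\gamma$ counts the spatial parameters. They also require separated parameter values to have a Gaussian Kullback–Leibler divergence of order $n$. Gupta, Qu, Srisuma and Zhang (2026) instead use a spatial HAC estimate, under a decay condition on the covariances. Other tests for spatial models include Su and Qu (2017) and Lee, Phillips and Rossi (2025).

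To see why restrictions appear necessary, divide the sample into $p$ groups with group-level regressors, and let $P$ average within groups. For standard normal $\varepsilon$, the correctly specified model $y=(I+P)\varepsilon$ has the same law as the misspecified model $y=\theta+\varepsilon$ with $\theta$ drawn from $N(0,3P)$. Misspecification of order $p$ is then invisible. Similarly, Marteau and Sapatinas (2017) show that when only moments of the noise are restricted, testing rates deteriorate to estimation rates.

Our main result is that, within the linear process framework, this loss is confined to exceptional innovation laws. The table gives the order of squared misspecification that can be detected uniformly, whatever the network, in the two classes of models defined in Section 2.

| Innovation law | Fixed-order dependence | High-dimensional dependence |
|---|---|---|
| Normal | $p$, and no less | $p$, and no less |
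| Gamma | $\sqrt p$ | $p$, and no less if $p^3/n\to0$ |
| Any other | $\sqrt p$ | $\sqrt p$ up to logarithms |

Our test permits $p$ to grow like any power of $n$ below one, and $\log d_\gamma=n^{o(1)}$. Its size is controlled for the exceptional laws as well.

The construction uses a nonlinear transformation of the residuals as an instrument for the innovations. The instrument remains correlated with the innovations but does not respond, to first order, to an error in the mean. Identification through non-normality goes back to Reiersøl (1950), and Lewbel (1997) uses higher moments as instruments. Closest to our device are the orthogonal moments of Mackey, Syrgkanis and Zadik (2018) and Jin, Mackey and Syrgkanis (2025). They study treatment effects with independent data, where Stein's identity also creates a barrier at the normal law. Our treatment of nuisance parameters, by optimizing over a preliminary confidence set, follows Berger and Boos (1994).

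Section 2 gives the setup, Section 3 the statistic and Section 4 its properties. Section 5 contains the impossibility results and Section 6 treats smooth alternatives. Proofs are in the appendices.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|_\infty$ for the largest absolute entry of a vector. For a matrix $A$, $\|A\|_*$ is its largest absolute row or column sum, $\mathrm{dg}(A)$ is the vector of its diagonal entries, and $A^\circ$ is $A$ with its diagonal set to zero. Put $J=I-n^{-1}\mathbf 1\mathbf 1'$. A prime denotes transposition and a dot a derivative. The constant $K$ is fixed, while $c$ and $C$ are generic positive constants. We abbreviate "with probability approaching one" to wpa1.

## 2 Setup

Conditionally on regressors $x_1,\dots,x_n$, we observe
$$y=\theta_0+B_0\varepsilon,\qquad \theta_0=(\theta_0(x_1),\dots,\theta_0(x_n))'.$$
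The $n\times n$ matrix $B_0$, which includes the error scale, is an unknown element of a known set $\mathcal B$. With $f(\alpha)=(f(x_1,\alpha),\dots,f(x_n,\alpha))'$, the null hypothesis is
$$H_0:\ \theta_0\in\mathcal F=\{f(\alpha):\alpha\in\mathcal A\}.$$
Let $P$ be the orthogonal projection on $p$ linearly independent series terms. Misspecification is measured by
$$S=\min_{f\in\mathcal F}\|\theta_0-f\|^2,\qquad S_P=\min_{f\in\mathcal F}\|P(\theta_0-f)\|^2 .$$
Our results hold along arbitrary sequences $(\theta_0,B_0)$ obeying the assumptions, and are therefore uniform in these quantities.

**Assumption R.1.** The $\varepsilon_i$ are iid with an unknown law $F$ that does not depend on $n$. They have mean zero and variance one, and $Ee^{c|\varepsilon_1|}<\infty$ for some $c>0$.

**Assumption R.2.** $\max_iP_{ii}\le Kp/n$ and $n^{1/K}\le p\le n^{1-1/K}$.

**Assumption R.3.** $\mathcal A$ is a fixed compact Euclidean set, and $f(\cdot)$ is Lipschitz with constant $n^K$. The entries of $\theta_0$ and of every $f\in\mathcal F$ are bounded by $(\log n)^K$ in absolute value.

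**Assumption R.4.** $\mathcal B$ is compact, and $\|B\|_*+\|B^{-1}\|_*\le K$ on $\mathcal B$. For $B,B_1\in\mathcal B$ and $A=B^{-1}B_1$,
$$\operatorname{tr}(AA')-n-\log\det(AA')\ \ge\ K^{-1}\|A-I\|_F^2. \tag{2.1}$$

Condition (2.1) prevents $\mathcal B$ from containing different square roots of one covariance matrix. It puts no lower bound on how far $B$ moves when its parameters change.

The left side of (2.1) equals $\|A-I\|_F^2+2(\operatorname{tr}A-n-\log|\det A|)$, so the condition holds whenever $A$ has positive eigenvalues. This covers symmetric positive definite matrices. It also covers positive functions of one row-normalized symmetric network, and lower triangular matrices with positive diagonal.

We consider two degrees of complexity, called fixed-order and high-dimensional.

**Assumption FO.** $\mathcal B=\{B(\gamma)\}$, where $\gamma$ ranges over a fixed compact Euclidean set and $B(\cdot)$ is Lipschitz with constant $n^K$. In this case set $L=\log n$.

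**Assumption HD.** There are matrices $V_1,\dots,V_N$ with $\|V_j\|_*\le1$ such that every $B\in\mathcal B$, and also its inverse, has the form $\sum_jc_jV_j$ with $\sum_j|c_j|\le K$. Moreover $L=\log(nN)$ is $n^{o(1)}$.

For example, take symmetric weight matrices with $\|W_j\|_*\le1$, and let
$$B=\sigma\Big(I-\sum_{j=1}^{d_\gamma}\gamma_jW_j\Big)^{-1},\qquad \sum_j|\gamma_j|\le\bar\gamma<1,\qquad c\le\sigma\le C .$$
Let the $V_j$ be all products of at most $C\log n$ weight matrices, together with the $n^2$ matrices having a single unit entry. The latter absorb the tail of the Neumann series. Then R.4 and HD hold, with $L=O(\log n\,\log(1+d_\gamma))$, whenever $\log d_\gamma=n^{o(1)}$. Moving average and matrix exponential models are handled in the same way.

Nonparametric weights are a special case. Given symmetric distances $d_{ij}$, take the at most $n^2$ distinct nonzero matrices $(1\{0<d_{ij}\le t\})$, each divided by its largest row sum. If neighbourhood counts are the same for all units, their combinations include every nonnegative nonincreasing function of distance with row sums at most $\bar\gamma$. Neither smoothness nor a known range is needed.

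A fixed number of spatial lags of $y$ is accommodated by applying the assumptions, and the definitions of $S$ and $S_P$, to the reduced form.

## 3 Test statistic

Fix a candidate $(f,B)\in\mathcal F\times\mathcal B$ and put $r=y-f$. The usual centred quadratic form has mean
$$E\big[r'Pr-\|PB\|_F^2\big]=\|P(\theta_0-f)\|^2+\|PB_0\|_F^2-\|PB\|_F^2 ,$$
so overstating the dependence can cancel the misspecification.

Suppose instead that we could observe $\xi_i=\varphi(\varepsilon_i)-E\varphi(\varepsilon_i)$, where $E\varepsilon_1\varphi(\varepsilon_1)=1$. Then
$$E\big[r'Pr-2r'PB\xi+\|PB\|_F^2\big]=\|P(\theta_0-f)\|^2+\|P(B_0-B)\|_F^2 . \tag{3.1}$$
The two errors now add, and no choice of $B$ can conceal a wrong $f$.

In practice $\varphi$ must be applied to residuals, so it should be insensitive to small errors in their location. Under HD it should also be insensitive to errors in their scale. We therefore seek
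$$E\varepsilon_1\varphi(\varepsilon_1)=1,\qquad E\dot\varphi(\varepsilon_1)=0,\qquad E\varepsilon_1\dot\varphi(\varepsilon_1)=0, \tag{3.2}$$
imposing the first $d$ equations, with $d=2$ under FO and $d=3$ under HD.

Fix $t_1,\dots,t_d$ and let $\chi(x)$ have components $\chi_j(x)=\cos t_jx+\sin t_jx$. Let $\Gamma$ consist of the first $d$ of the rows $E\varepsilon_1\chi(\varepsilon_1)'$, $E\dot\chi(\varepsilon_1)'$ and $E\varepsilon_1\dot\chi(\varepsilon_1)'$. Let $c_0$ be the first column of $\Gamma^{-1}$, or zero if $\Gamma$ is singular, and put $\varphi=c_0'\chi$.

We call $F$ *gamma* if it is the law of a standardized gamma variable or of its negative.

**Proposition 3.1.** *Let R.1 hold. If $d=2$ and $F$ is not normal, or if $d=3$ and $F$ is neither normal nor gamma, then $\Gamma$ is nonsingular for Lebesgue almost every $(t_1,\dots,t_d)$.*

The $t_j$ can thus be drawn once from a density, without knowledge of $F$.

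For each candidate define
$$v=B^{-1}(y-f),\qquad M=B'PB,\qquad Q(f,B)=\|v\|^2+\log\det(BB').$$
Let $\hat v$ be the residual vector at a minimizer of the Gaussian quasi likelihood criterion $Q$. Let $\hat\Gamma$ be the sample analogue of $\Gamma$ based on $\hat v$. Take $\hat c$ to be the first column of $\hat\Gamma^{-1}$ if $|\det\hat\Gamma|\ge1/\log n$, and zero otherwise. Put
$$z=J\big(\hat c'\chi(v_1),\dots,\hat c'\chi(v_n)\big)',\qquad U(f,B)=v'M^\circ(v-2z).$$
Let $\hat\nu=1+n^{-1}\|\hat v-2\hat z\|^2$, where $\hat z$ is $z$ evaluated at $\hat v$.

We first discard candidates that fit very badly. Let $b=L^9$, and let $\kappa=b^2$ under FO and $\kappa=b\sqrt n$ under HD. The set $\mathcal C$ consists of the pairs $(f,B)$ satisfying
$$Q(f,B)\le\min Q+\kappa,\qquad \|P(y-f)\|_\infty\le b\sqrt{p/n}, \tag{3.3}$$
and, under FO only,
$$|v'M^\circ J\,\mathrm{dg}(B^{-1}B_1)|\le b\,(1+\|B_1-B\|_F)\quad\text{for all }B_1\in\mathcal B. \tag{3.4}$$
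Condition (3.4) takes the place of the third equation in (3.2). The test rejects for large values of
$$\mathscr T_n=\min_{(f,B)\in\mathcal C}\ \frac{U(f,B)}{\hat\nu^{1/2}\|M^\circ\|_F},$$
with $\mathscr T_n=\infty$ if $\mathcal C$ is empty.

## 4 Asymptotic theory

Throughout this section R.1–R.4 hold, together with FO or HD. Put
$$M_0=B_0'PB_0,\qquad U_0=\varepsilon'M_0^\circ(\varepsilon-2\xi),\qquad \nu=1+E(\varepsilon_1-2\xi_1)^2,\qquad \sigma_n^2=\nu\|M_0^\circ\|_F^2 .$$
The variance $\sigma_n^2$ is of exact order $p$. Let $\Phi$ be the standard normal distribution function.

**Theorem 4.1.** *Under $H_0$, whether or not $\Gamma$ is singular, $\limsup_n\Pr(\mathscr T_n>x)\le1-\Phi(x)$ for every $x$.*

The main step towards power is that (3.1) survives estimation of the instrument, uniformly over candidates.

**Proposition 4.1.** *Let $\Gamma$ be nonsingular and $S\le Cb^2p$. Write $X^2=\|P(\theta_0-f)\|^2+\|P(B_0-B)\|_F^2$. Then wpa1, for all $(f,B)\in\mathcal C$,*
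$$|U(f,B)-U_0-X^2|\le C\Big\{bX+b\sqrt S+b^2+b^2\sqrt{p/n}\,(\kappa+S)\Big\}.$$

The series terms must capture a fraction of the misspecification.

**Assumption R.5.** $S\le K(S_P+\sqrt p)$.

This holds if the series approximates every $\theta_0-f$ with root mean square error $O(p^{-\mu})$ and $\sqrt n/p^{\mu+1/4}$ is bounded. Gupta and Qu (2024) require this ratio to vanish.

**Theorem 4.2.** *Let $\Gamma$ be nonsingular and let R.5 hold.*

1. *Under FO and $H_0$, $\mathscr T_n\to_dN(0,1)$.*
2. *Under FO, if $S=O(\sqrt p)$, then $\Pr(\mathscr T_n>x)\ge1-\Phi(x-S_P/\sigma_n)-o(1)$ for every $x$.*
3. *Under FO, if $S/\sqrt p\to\infty$, then $\mathscr T_n\to_p\infty$.*
4. *Under HD, if $S/(b^3\sqrt p)\to\infty$, then $\mathscr T_n\to_p\infty$.*

No condition relates the regressors to the network. In particular, the dependence may act entirely within the space spanned by the series terms.

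## 5 Normal and gamma innovations

Take $\mathcal F=\{0\}$. Call a set of alternatives $\Theta$ *undetectable* if, for every sequence of tests, the smallest power over $\Theta\times\mathcal B$ exceeds the largest null rejection probability over $\mathcal B$ by at most $o(1)$.

Consider $p$ groups of size $m=n/p$, with $p$ as in R.2, and let $P$ average within groups. Put
$$\Theta(S_n)=\{\theta:\ P\theta=\theta,\ \|\theta\|_\infty\le1,\ \|\theta\|^2\ge S_n\}.$$
For $\tau\in\mathbb R^p$, let $\Omega(\tau)$ be the diagonal matrix with entry $e^{\tau_j}$ for the units in group $j$.

**Theorem 5.1.**

1. *The model $\mathcal B=\{I+\gamma P:0\le\gamma\le1\}$ satisfies R.4, FO and HD. If $F$ is normal, $\Theta(2p)$ is undetectable.*
2. *The model $\mathcal B=\{\Omega(\tau)(I+\gamma P):0\le\gamma\le1,\ \|\tau\|_\infty\le p^{-1/2}\}$ satisfies R.4 and HD with $N\le4p$. If $F$ is gamma and $p^3/n\to0$, $\Theta(2p)$ is undetectable.*
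3. *If $F$ has a nondegenerate normal convolution factor and $S_n=o(\sqrt p)$, then $\Theta(S_n)$ is undetectable even for $\mathcal B=\{I\}$.*

Parts 1 and 2 show that the laws excluded in Proposition 3.1 defeat every test. The order $p$ in these parts is sharp, since rejecting when $\min_f\|P(y-f)\|^2>2K^2p$ detects $S_P\ge9K^2p$ for every $F$ in R.1. Part 3 shows that the order $\sqrt p$ cannot be improved in general.

## 6 Smooth alternatives

Let the $x_i$ form a regular grid in $[0,1]^k$. Let $\mathcal H$ be a Hölder ball centred at zero, with exponent $\beta>k/4$, that contains the null functions. Put $\mathcal H(\rho_n)=\{\theta_0\in\mathcal H:S\ge n\rho_n^2\}$. As series terms use piecewise polynomials of degree $\lceil\beta\rceil$ on congruent subcubes, with $p\asymp n^{2k/(4\beta+k)}$.

**Theorem 6.1.** *Let R.1, R.3 and R.4 hold, and choose the $t_j$ as in Proposition 3.1.*

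1. *If $F$ is not normal and FO holds, the test is uniformly consistent on $\mathcal H(\rho_n)$ whenever $\rho_nn^{2\beta/(4\beta+k)}\to\infty$. If $F$ is neither normal nor gamma and HD holds, the same is true for $\rho_n\ge L^{14}n^{-2\beta/(4\beta+k)}$.*
2. *If $F$ is normal and $\mathcal F=\{0\}$, there is a model $\{I+\gamma W:0\le\gamma\le1\}$, satisfying R.4 and FO, in which $\mathcal H(n^{-\beta/(2\beta+k)}/\log n)$ is undetectable. The weights in $W$ are a known decreasing function of distance.*
3. *If $F$ has a nondegenerate normal convolution factor, $\mathcal F=\{0\}$ and $I\in\mathcal B$, then $\mathcal H(\rho_n)$ is undetectable whenever $\rho_nn^{2\beta/(4\beta+k)}\to0$.*

Part 3 is the classical lower bound for independent data (Ingster, 1993; Guerre and Lavergne, 2002). Part 1 shows that unknown spatial dependence does not alter its exponent.

## 7 Conclusion

Within an invertible linear process model, non-normal innovations allow a regression function to be tested at the independent-data rate, even when second moments cannot distinguish it from the dependence. In high-dimensional models the cost is logarithmic, and the gamma laws are the only further exceptions.

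Our conditions on the innovations are stronger than those of Gupta and Qu (2024). We need a square matrix $B_0$, identically distributed innovations and exponential tails. The results are not uniform as $F$ approaches an exceptional law. We have not optimized the logarithmic factors, and we do not study the finite-sample choice of $b$ or the computation of the minimum in $\mathscr T_n$.

## Appendix A. Proofs of theorems and propositions

Write $s=\sqrt{p/n}$, $R=\kappa+S$ and $\eta=\sqrt{R/n}$. Let $\ell=CL^8$, so that $\ell=o(b)$. Let $\iota=0$ under FO and $\iota=1$ under HD. For a candidate $(f,B)$ put
$$h=\theta_0-f,\quad g=B^{-1}h,\quad \Delta=B^{-1}B_0-I,\quad \delta=g+\Delta\varepsilon,\quad Y^2=\|h\|^2+\|\Delta\|_F^2 ,$$
so that $v=\varepsilon+\delta$. With $\Lambda=M-M^\circ$,
$$w:=M^\circ v=a+V\varepsilon,\qquad a=B'Ph-\Lambda B^{-1}h,\qquad V=B'PB_0-\Lambda B^{-1}B_0 .$$

The entries of $P$ are $O(s^2)$ and its rows have norm $O(s)$. Writing $V_{i\cdot}$ for a row of $V$, we obtain
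$$\begin{gathered}\|\Lambda\|\le Cs^2,\qquad \|V\|\le C,\qquad \|V_{i\cdot}\|\le Cs,\\ \|a\|\le C(\|Ph\|+s^2\|h\|),\qquad \|a\|_\infty\le C(\|Ph\|_\infty+s).\end{gathered} \tag{A.1}$$
These bounds remain true if each occurrence of $B$ or $B^{-1}$, including those inside $\Lambda$, is replaced by an arbitrary matrix with $\|\cdot\|_*\le K$.

For an actual candidate, $V=M^\circ(I+\Delta)$. Since $M^\circ$ has zero diagonal and rows of norm $O(s)$,
$$\|\mathrm{dg}(V)\|\le Cs\|\Delta\|_F. \tag{A.2}$$
Also $\|M^\circ\|_F^2=\|M\|_F^2-O(ps^2)\asymp p$, uniformly on $\mathcal B$.

We repeatedly use two elementary variance bounds. For centred functions $e_1,e_2$ with finite fourth moments, applied entrywise, $\operatorname{sd}(a'e_1(\varepsilon))\le C\|a\|$ and $\operatorname{sd}(e_1(\varepsilon)'Ae_2(\varepsilon))\le C\|A\|_F$. Lemma B.2 converts such bounds into uniform ones and defines the symbol $\bar\sigma$ used below.

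**Proof of Proposition 3.1.** By R.1, $\det\Gamma$ is real analytic in $(t_1,\dots,t_d)$. It is therefore nonzero almost everywhere unless it vanishes identically. In that case the $d$ functions of $t$ that make up a column of $\Gamma$ are linearly dependent.

Using both $t$ and $-t$, the same relation holds with $e^{\mathrm itx}$ in place of $\cos tx+\sin tx$. The characteristic function $\phi$ of $F$ then satisfies
$$-\mathrm ik_1\dot\phi+\mathrm ik_2t\phi+k_3t\dot\phi=0$$
for real constants not all zero, with $k_3=0$ if $d=2$. Dividing by $t$ and letting $t\to0$ gives $k_2=-k_1$. If $k_1=0$, all three constants vanish. Hence
$$(1-\mathrm i\sigma t)\dot\phi=-t\phi$$
for a real $\sigma$, which is zero if $d=2$.

The solution with $\phi(0)=1$ is unique. For $\sigma=0$ it is the normal characteristic function. Otherwise it is $(1-\mathrm i\sigma t)^{-1/\sigma^2}e^{-\mathrm it/\sigma}$, which is gamma. This is the Stein characterization of these laws (see Diaconis and Zabell, 1991). ∎

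**Proof of Theorem 4.1.** By Lemma B.3, $(\theta_0,B_0)\in\mathcal C$ wpa1, $\hat c\to_pc_0$ and $\hat\nu\to_p\nu$.

Let $\tilde\chi_j$ be the vector with entries $\chi_j(\varepsilon_i)-E\chi_j(\varepsilon_i)$. At the true pair, $v=\varepsilon$ and $z=J\sum_j\hat c_j\tilde\chi_j$. We have
$$\varepsilon'M_0^\circ\tilde\chi_j=O_p(\sqrt p),\qquad n^{-1}(\varepsilon'M_0^\circ\mathbf 1)(\mathbf 1'\tilde\chi_j)=O_p(1).$$
Thus $U(\theta_0,B_0)=U_0+o_p(\sqrt p)$ and $\mathscr T_n\le U_0/\sigma_n+o_p(1)$. Apply Lemma B.4. ∎

**Proof of Proposition 4.1.** All inequalities below hold wpa1, simultaneously on $\mathcal C$. Lemma B.3 gives
$$Y^2+\|\delta\|^2\le CR,\qquad \|\hat c-c_0\|\le C\eta,\qquad \|Ph\|_\infty\le2bs.$$
Note that $1\le R=o(n)$ and $\iota\sqrt n\le R$. Since $w=B'P(y-f)-\Lambda v$ and $\|v\|_\infty\le C(\log n)^{K+1}$, condition (3.3) gives $\|w\|_\infty\le Cbs$.

Put $\zeta_i=\dot\varphi(\varepsilon_i)$ and $\lambda=E\varepsilon_1\zeta_1$. Then $E\zeta_i=0$, and $\lambda=0$ under HD. Taylor's theorem gives
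$$\hat c'\chi(v_i)=\varphi(\varepsilon_i)+\zeta_i\delta_i+(\hat c-c_0)'\chi(\varepsilon_i)+\varrho_i,\qquad |\varrho_i|\le C(\delta_i^2+\eta^2),$$
so $\sum_i|\varrho_i|\le CR$. Define
$$\pi_i=\zeta_i\delta_i-\lambda\Delta_{ii},\qquad e=\sum_j(\hat c_j-c_{0j})\tilde\chi_j,\qquad \bar t=n^{-1}\mathbf 1'(\xi+\pi+e+\varrho).$$
Then
$$U=w'(v-2\xi)-2w'\pi-2w'e-2w'\varrho+2\bar t\,w'\mathbf 1-2\lambda w'J\,\mathrm{dg}(\Delta). \tag{A.3}$$
We take the six terms in turn.

*First term.* Since $\operatorname{tr}M^\circ=0$ and $E\xi\varepsilon'=I$, its mean is
$$g'M^\circ g+\operatorname{tr}(\Delta'M^\circ\Delta)=X^2-g'\Lambda g-\operatorname{tr}(\Delta'\Lambda\Delta)=X^2+O(s^2R).$$
With $r=h+B_0\varepsilon$, write
$$w'(v-2\xi)-U_0=r'Pr-2r'PB\xi-(B^{-1}r)'\Lambda(B^{-1}r-2\xi)-U_0 .$$
The linear part has coefficient vectors of norm $O(\|Ph\|+s^2\|h\|)$. The quadratic part has coefficient matrices of Frobenius norm $O(\sqrt p)$. Both bounds survive the replacements described after (A.1).

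Under FO we use the exact form of the quadratic part. With $A=I+\Delta$ and $\Lambda_0=M_0-M_0^\circ$, it is
$$2\varepsilon'B_0'P(B_0-B)\xi-\varepsilon'(A'\Lambda A-\Lambda_0)\varepsilon+2\varepsilon'(A'\Lambda-\Lambda_0)\xi .$$
Because $\|\Lambda-\Lambda_0\|_F\le\|M-M_0\|_F\le CX$, these matrices have Frobenius norm $O(X+s^2Y)$.

In both cases, then, $\bar\sigma\le C(X+s^2Y+\iota\sqrt p)\le C(X+sR)$. Lemma B.2 gives
$$|w'(v-2\xi)-U_0-X^2|\le C\ell(1+X+sR).$$

*Second term.* Write $w'\pi=\sum_iZ_i+\lambda\,\mathrm{dg}(V)'\delta$, where $Z_i=w_i\pi_i-\lambda V_{ii}\delta_i$. By (A.2), $|\mathrm{dg}(V)'\delta|\le CsR$.

Separate the terms in $\varepsilon_i$ from $w_i$ and $\delta_i$. Using $E\zeta_i=0$ and $E\varepsilon_i\zeta_i=\lambda$, we get
$$E(Z_i\mid\varepsilon_j,\ j\ne i)=V_{ii}\Delta_{ii}E\varepsilon_1^2\zeta_1. \tag{A.4}$$
Hence $|E\sum_iZ_i|\le CsR$, again by (A.2).

The right side of (A.4) is nonrandom. Every component in the Hoeffding decomposition of $Z_i-EZ_i$ therefore involves the index $i$, along with at most two others. So each component of the sum receives contributions from at most three values of $i$, and
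$$\operatorname{var}\sum_iZ_i\le3\sum_iEZ_i^2\le C\sum_i(a_i^2+\|V_{i\cdot}\|^2)(g_i^2+\|\Delta_{i\cdot}\|^2).$$
The last step uses the Cauchy–Schwarz inequality and the boundedness of $\zeta_i$.

This calculation is valid for arbitrary $(a,V)$ and $(g,\Delta)$, and $\sum_iZ_i$ is bilinear in these two pairs. By (A.1), $\bar\sigma\le Cbs(Y+\iota\sqrt n)\le CbsR$. Thus $|w'\pi|\le C(b+b^2sR)$.

*Third term.* By (A.2), $|Ew'\tilde\chi_j|\le C|\operatorname{tr}V|\le C\sqrt p\,Y$. By (A.1), $\bar\sigma\le C(Y+\sqrt p)$. Hence $|w'e|\le C\eta\ell\sqrt{pR}=C\ell sR$.

*Fourth term.* We have $|w'\varrho|\le\|w\|_\infty\sum_i|\varrho_i|\le CbsR$.

*Fifth term.* Each of $\mathbf 1'\xi$, $\mathbf 1'\pi$, $\mathbf 1'\tilde\chi_j$ and $\mathbf 1'V\varepsilon$ has mean zero and $\bar\sigma\le C\sqrt n$. Therefore
$$|\bar t|\le C\Big(\frac{\ell}{\sqrt n}+\frac Rn\Big),\qquad |w'\mathbf 1|\le C\min\big\{\sqrt n\,(X+s^2Y+\ell),\ nbs\big\}.$$
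Their product is at most $C(\ell X+\ell^2+bsR)$.

*Sixth term.* This vanishes under HD. Under FO, use (3.4) with $B_1=B_0$ and the identity $J\,\mathrm{dg}(I)=0$. The term is at most $Cb\sqrt R\le C(b^2+b\sqrt S)$.

Substituting the six bounds into (A.3) proves the result. ∎

**Proof of Theorem 4.2.** Consider part 2. Since $b=n^{o(1)}$, R.2 makes the bound in Proposition 4.1 equal to $CbX+o(\sqrt p)$. Also $|\,\|M^\circ\|_F-\|M_0^\circ\|_F|\le CX$. Uniformly on $\mathcal C$, therefore,
$$U-x\hat\nu^{1/2}\|M^\circ\|_F\ \ge\ U_0-x\sigma_n+X^2-CbX-o_p(\sqrt p).$$
Moreover
$$X^2-CbX\ge(1-b^{-1})X^2-Cb^3\ge S_P-o(\sqrt p).$$
Lemma B.4 now gives part 2. Taking $S=0$ and using Theorem 4.1 gives part 1.

For parts 3 and 4, argue along subsequences. If $S_P>4b^2p$, then $\mathcal C$ is empty wpa1, because its members satisfy $\|Ph\|_\infty\le2bs$.

Otherwise R.5 gives $S\le Cb^2p$, and Proposition 4.1 applies. Its bound is $CbX+o(S)$, since $b^2s\kappa$ is $o(\sqrt p)$ under FO and equals $b^3\sqrt p$ under HD. We also have $X^2\ge S/K-\sqrt p$ and $U_0=O_p(\sqrt p)$. Hence $U\ge cS$ on $\mathcal C$ wpa1. The denominator of $\mathscr T_n$ is uniformly $O_p(\sqrt p)$, which completes the proof. ∎

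**Proof of Theorem 5.1.** In each case we give priors on the null and the alternative under which the laws of $y$ are within $o(1)$ in total variation. The alternative prior will be supported on the stated set wpa1. Averaging the power function then proves undetectability.

*Part 1.* The matrices are symmetric positive definite, with inverses $I-\gamma(1+\gamma)^{-1}P$, so the assumptions hold. Take $\gamma=1$ under the null. Take $\gamma=0$ and $\theta\sim N(0,3P)$ under the alternative. Both give $y\sim N(0,I+3P)$, and $\theta\in\Theta(2p)$ wpa1.

*Part 2.* The matrices are again symmetric positive definite. By Parseval's identity, the normalized discrete Fourier coefficients of $\tau$ have absolute sum at most $\|\tau\|\le1$. This norm is submultiplicative, so the corresponding sum for $(e^{\pm\tau_j})_j$ is at most $e$. Thus HD holds, using diagonal matrices with sine and cosine entries and their products with $P$.

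By reflection we may write $\varepsilon_i=\sqrt\varkappa\,(G_i-1)$, where $G_i$ is gamma with mean one and shape $\varkappa$. Under both priors let the $\tau_j$ be iid with density $\sqrt p\cos^2(\pi\sqrt p\,t/2)$ on $|t|\le p^{-1/2}$. Under the null take $\gamma=1$. Under the alternative take $\gamma=0$ and group means $e^{\tau_j}\sqrt{3/m}\,N_j$, with independent standard normal $N_j$. Then $\theta\in\Theta(2p)$ wpa1.

Consider one group, dropping its index. Its observations satisfy
$$y_i=\bar y+\sqrt\varkappa\,e^\tau\bar G\,(G_i/\bar G-1).$$
The ratios $G_i/\bar G$ are jointly independent of $\bar G$, a classical property of the gamma law (cf. Lukacs, 1955). It therefore suffices to compare the laws of $\big(\sqrt m\,\bar y/(e^\tau\bar G),\ \tau+\log\bar G\big)$. With $q=m\varkappa$ and $Z=\sqrt q\,(1-1/\bar G)$, this pair equals
$$(2Z,\ \tau+\log\bar G)\qquad\text{or}\qquad(Z+\sqrt3N/\bar G,\ \tau+\log\bar G)$$
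under the null or the alternative, respectively.

The squared Hellinger distance between the laws of $\tau$ and $\tau+t$ is at most $Cpt^2$. Also $E(\log\bar G)^2\le C/m$. Deleting $\log\bar G$ from the second coordinate in all $p$ groups thus changes either joint law by squared Hellinger distance at most $Cp^2/m\to0$. After this deletion the second coordinate is independent of the first and has the same law under both priors.

By Stirling's formula, the density of $Z$ at $x<\sqrt q$ is
$$(2\pi)^{-1/2}\{1+O(q^{-1})\}\,u\exp\{q(\log u-u+1)\},\qquad u=(1-x/\sqrt q)^{-1}.$$
For $|x|\le q^{1/6}$, its ratio to the standard normal density is $1+O((1+|x|^3)/\sqrt q)$. So $Z$ is within $O(m^{-1/2})$ of $N(0,1)$ in total variation. Replacing $N/\bar G$ by $N$ costs at most $CE|\bar G-1|=O(m^{-1/2})$.

Both first coordinates are therefore within $O(m^{-1/2})$ of $N(0,4)$. Summing over groups gives $O(p/\sqrt m)=o(1)$.

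*Part 3.* Let $u_j$ be the group indicators scaled to unit norm. Take $\theta=\sqrt{S_n/p}\,\sum_j\pm u_j$ with independent fair signs. With $N(0,\sigma^2I)$ noise, the second moment of the likelihood ratio is
$$\cosh^p\{S_n/(p\sigma^2)\}\le\exp\{S_n^2/(2p\sigma^4)\}\to1.$$
Adding independent noise cannot increase total variation. ∎

**Proof of Theorem 6.1.** *Part 1.* Each subcube contains of order $n/p\to\infty$ grid points. The Gram matrices of the rescaled monomials converge uniformly to a nonsingular limit, which gives R.2. Taylor approximation gives
$$\|(I-P)(\theta_0-f)\|^2\le Cnp^{-2\beta/k}\le C\sqrt p ,$$
which gives R.5. Since $\sqrt p/n\asymp n^{-4\beta/(4\beta+k)}$, Theorem 4.2 applies.

*Part 2.* Let $h_n=(n^{-1}\log^2n)^{1/(2\beta+k)}$ and
$$\mathcal K(x,\tilde x)=c\,(nh_n^k)^{-1}\exp\{-\|x-\tilde x\|^2/(2h_n^2)\}.$$
Put $W=(\mathcal K(x_i,x_j))$, with $c$ small enough that $\|W\|_*\le1/2$. Then R.4 and FO hold.

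Let $\theta(\cdot)$ be a centred Gaussian process with covariance $2\mathcal K(x,\tilde x)+\sum_j\mathcal K(x,x_j)\mathcal K(x_j,\tilde x)$. Then $\theta+\varepsilon$ and $(I+W)\varepsilon$ have the same law.

The mean of $\|\theta\|^2$ is at least $2ch_n^{-k}$, and its variance is at most a constant times its mean. So wpa1 $\|\theta\|^2/n\ge c/(nh_n^k)$, which eventually exceeds $n^{-2\beta/(2\beta+k)}/\log^2n$.

Every derivative of $\theta(\cdot)$ of order $j$ has pointwise variance at most $C_jh_n^{-2j}/(nh_n^k)$. Apply Sobolev's inequality on $O(h_n^{-k})$ cubes of side $h_n$ and take moments of order $\log n$. The supremum of that derivative is then $O_p(h_n^{\beta-j}/\sqrt{\log n})$. Interpolating between the orders $j\le\lceil\beta\rceil$ shows that the Hölder norm is $o_p(1)$. Hence $\theta\in\mathcal H$ wpa1.

*Part 3.* Repeat the proof of Theorem 5.1(3) with $S_n=n\rho_n^2$, taking the $u_j$ to be smooth bumps on disjoint subcubes. The resulting functions have Hölder norm $O(\rho_np^{\beta/k})=o(1)$. ∎

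## Appendix B. Lemmas

Fix a finite-dimensional space of functions $e$ satisfying $|e(x)|\le C_e(1+x^2)$. Take it to contain $x^j$, $x^j\chi_l(x)$ and $x^j\dot\chi_l(x)$ for $0\le j\le2$. A *chaos* is a linear combination of products $\prod_{i\in\mathcal I}e_i(\varepsilon_i)$ with $|\mathcal I|\le3$ and each $e_i$ in this space. The first lemma is a standard hypercontractive bound.

**Lemma B.1.** *For every chaos $Z$ and $q\ge2$, $\|Z-EZ\|_{L^q}\le Cq^8\operatorname{sd}(Z)$.*

*Proof.* Let $(e_j)$ be an $L^2(F)$-orthonormal basis of the centred functions in the space. By R.1, $\|e_j(\varepsilon_1)\|_{L^q}\le Cq^2$. Write
$$Z=EZ+\sum_{i,j}e_j(\varepsilon_i)Z_{ij},$$
where $Z_{ij}$ is a chaos of lower degree in $\varepsilon_1,\dots,\varepsilon_{i-1}$. Then $EZ^2=(EZ)^2+\sum_{i,j}EZ_{ij}^2$.

Martingale differences $D_i$ satisfy $\|\sum_iD_i\|_{L^q}^2\le(q-1)\sum_i\|D_i\|_{L^q}^2$ (Rio, 2009). Hence
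$$\|Z\|_{L^q}^2\le2(EZ)^2+Cq^5\sum_{i,j}\|Z_{ij}\|_{L^q}^2 .$$
Induction on the degree gives $\|Z\|_{L^q}^2\le Cq^{15}EZ^2$. Apply this to $Z-EZ$. ∎

**Lemma B.2.** *Let $Z(h;A_1,\dots,A_{j_0})$ be a chaos that is affine in each of a fixed number of matrix arguments. Suppose it is a polynomial of bounded degree in the entries of $h$, of the $A_j$ and of the vectors $e(\varepsilon)$, with coefficients bounded by $n^C$. Evaluate it at $h=\theta_0-f$, with each $A_j$ equal to $B$ or $B^{-1}$.*

*Under FO let $\bar\sigma=\operatorname{sd}(Z)$. Under HD let $\bar\sigma$ be the supremum of $\operatorname{sd}Z(h;A_1,\dots,A_{j_0})$ over all matrices with $\|A_j\|_*\le K$. Then wpa1,*
$$|Z-EZ|\le\ell(1+\bar\sigma)\quad\text{for all }(f,B)\in\mathcal F\times\mathcal B .$$

*Proof.* Take $q=CL$. By Lemma B.1 and Markov's inequality, any collection of at most $e^q$ chaoses satisfies $|Z-EZ|\le Cq^8\operatorname{sd}(Z)$ simultaneously, with probability at least $1-e^{-q}$.

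On the event $\|\varepsilon\|_\infty\le n$, both $Z-EZ$ and $\operatorname{sd}(Z)$ are Lipschitz in $(h,A_1,\dots,A_{j_0})$ with constant $n^C$. Under FO it therefore suffices to use a net of polynomial size in $(\alpha,\gamma)$.

Under HD use such a net in $\alpha$. For fixed $h$, $|Z-EZ|$ is convex in each $A_j$ separately. It is thus bounded by its maximum over the $(2N)^{j_0}$ choices $A_j\in\{\pm KV_1,\dots,\pm KV_N\}$. ∎

**Lemma B.3.** *The following hold wpa1.*

1. *Every pair with $Q\le\min Q+\kappa$ satisfies $Y^2+\|\delta\|^2\le CR$.*
2. *Every pair in $\mathcal C$ satisfies $\|Ph\|_\infty\le2bs$. Under $H_0$, $(\theta_0,B_0)\in\mathcal C$.*
3. *If $S\le Cb^2p$, then $\|\hat c-c_0\|\le C\eta$. In this case also $\hat\nu\to_p\nu$.*

*Proof.* Put $Q_0=\|\varepsilon\|^2+\log\det(B_0B_0')$. The mean of $Q-Q_0$ is $\|g\|^2$ plus the left side of (2.1) at $A=I+\Delta$, and so is at least $cY^2$. Here $\bar\sigma\le C(Y+\iota\sqrt n)$. Since $\ell^2+\iota\ell\sqrt n=o(\kappa)$, Lemma B.2 gives, uniformly,
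$$Q-Q_0\ge cY^2/2-o(\kappa). \tag{B.1}$$
At $B=B_0$ and an $f$ attaining $S$, it gives $Q-Q_0\le CS+o(\kappa)$. This proves the bound on $Y^2$. The chaos $\|\delta\|^2$ has mean $O(Y^2)$ and the same bound on $\bar\sigma$, which completes part 1.

Each entry of $PB_0\varepsilon$ has standard deviation $O(s)$, so $\|PB_0\varepsilon\|_\infty\le bs$ wpa1 by Lemma B.1. This gives the first claim of part 2. Together with (B.1), it also shows that the true pair satisfies (3.3) under $H_0$. At the true pair, the expression inside the absolute value in (3.4) has mean zero and standard deviation $O(\|B_1-B_0\|_F)$. Lemma B.2, with index $B_1$, then gives (3.4).

Each function $\psi$ averaged in $\hat\Gamma$ satisfies $|\psi(x+t)-\psi(x)|\le C(1+|x|)|t|$. Part 1 and the Cauchy–Schwarz inequality give
$$\|\hat\Gamma-\Gamma\|\le C\eta+O_p(n^{-1/2}).$$
Here $n^{-1/2}=o(\eta)$ and $\eta\le n^{-c}$. The bound on $\hat c$ follows, with $\hat c=0$ wpa1 when $\Gamma$ is singular. Finally $\|\hat v-\varepsilon\|^2+\|\hat z-\xi\|^2=o_p(n)$, so $\hat\nu\to_p\nu$. ∎

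**Lemma B.4.** $U_0/\sigma_n\to_dN(0,1)$.

*Proof.* Let $m_{ij}$ be the entries of $M_0^\circ$ and $\tilde\varepsilon=\varepsilon-2\xi$. Then $U_0=\sum_{i<j}D_{ij}$, where $D_{ij}=m_{ij}(\varepsilon_i\tilde\varepsilon_j+\varepsilon_j\tilde\varepsilon_i)$ has conditional mean zero given either argument. Since $(E\varepsilon_1\tilde\varepsilon_1)^2=1$, the variance of $U_0$ is $\sigma_n^2$.

By de Jong (1987, Proposition 3.2), it suffices that the sums of $ED_{ij}^4$, $ED_{ij}^2D_{ik}^2$ and $ED_{ij}D_{jk}D_{kl}D_{li}$ over distinct indices be $o(\sigma_n^4)$. The first two are at most $C\sum_i(\sum_jm_{ij}^2)^2=O(ps^2)$. The third is $O(\operatorname{tr}\{(M_0^\circ)^4\}+ps^2)=O(p)$. Since $\sigma_n^4\asymp p^2$, the result follows. ∎
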